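\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, enumitem}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\Hm}{\mathcal{H}}
\newcommand{\Rsep}{R_{\mathrm{sep}}}
\newcommand{\Rint}{R_{\mathrm{int}}}

\title{\Large\bfseries Mutual Information Constrained Blackwell Bottleneck:\\ The Exact Rate of Regenerating Raw Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The information bottleneck and the Chernoff bottleneck each tune a per-sample encoder $X\to U$ to one measure of relevance to a hypothesis $Y$, and their optimal encoders can disagree. We ask what rate makes one encoder good for every decision about $Y$: from $n$ separately compressed samples, a decoder that does not know $Y$ must generate $\ell$ samples with exactly the law of the raw data. For binary $Y$ and all integers $n>\ell\ge1$, we prove that the smallest rate $I(U;X)$ sufficient for every source is exactly
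\[
\log 2+\Hm\Big(\frac{\ell}{n-\ell}\Big),
\]
where $\Hm$ is the harmonic number. For instance, two samples compressed to $1+\log2$ nats each can always replace one raw sample, whatever the alphabet and the signal strength. With $m\ge3$ hypotheses, no finite rate guarantees any positive fraction of the samples, or even of the Chernoff exponent. Interaction among the encoders removes this obstruction. For interactive protocols we give a single-letter formula, valid for every source, for the rate of regenerating a fraction $\eta$ of the samples, and we show that its worst case is exactly $(m-1)\log\frac1{1-\eta}$.

\textbf{Keywords:} Information bottleneck; Chernoff information; Blackwell order; decentralized detection; order statistics; feedback
\end{abstract}

\section{Introduction}

A compact representation is usually built before one knows which decisions will be based on it. The information bottleneck (IB) \cite{tishby} fixes a budget $I(U;X)\le R$ for the representation $U$ of an observation $X$, and spends it on $I(U;Y)$. For a binary $Y$ observed through many separately encoded samples, Tang and Han \cite{tanghan} spend the same budget on the Chernoff information. They show that the two choices can conflict: the IB encoder is then better for one sample under log-loss, and their encoder is better for many samples. They also read their results as an exchange rate between compressed and raw samples. In their text experiment, a budget of one nat per word multiplies the number of words needed by about $1.11$.

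However, this exchange rate concerns one source, one loss, and the limit of many samples. There is a classical way to remove the last two restrictions. Write $U^n\succeq X^\ell$ if a randomized decoder can turn $n$ compressed samples into $\ell$ samples that have exactly the raw distribution, under each hypothesis. Then the $n$ compressed samples are at least as useful as $\ell$ raw ones for every prior and every loss \cite{blackwell}. This leads to the \emph{mutual information constrained Blackwell bottleneck}
\[
R(n,\ell)=\inf_{P_{U|X}} I(U;X)\quad\text{s.t.}\quad U^n\succeq X^\ell .
\]
The first restriction is removed by taking the supremum over all sources.

It is not evident that this supremum is finite, and the known results on finite output alphabets point the other way. One bit keeps half of the Chernoff information of Gaussian or exponential observations \cite{chamberland}. For general sources, no fixed number of outputs keeps a fixed fraction of the mutual information \cite{bhatt} or of the squared Hellinger distance \cite{pensia}; see also \cite{kazemi}. You \cite{you} shows that, for large $n$, matching the power of the raw test at the same sample size takes one output per likelihood ratio. For two \emph{given} experiments, Blackwell dominance in large samples is generically characterized by R\'enyi divergences \cite{mu, farooq}. That criterion neither constructs an encoder nor bounds its rate, and it applies only beyond a sample size that depends on the experiments.

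We determine the worst-case rate exactly, with and without interaction. Our results are the following.
\begin{enumerate}[label=(\roman*)]
\item \textit{A universal guarantee.} For every binary source and $\eta\in(0,1)$, one explicit encoder of rate at most $R^*(\eta)=\log2+\Hm(\frac{\eta}{1-\eta})$ satisfies $U^n\succeq X^{\lfloor\eta n\rfloor}$ for all $n$ (Theorem~\ref{the: ach}). It keeps a fraction $\eta$ of both the IB objective and the Chernoff objective (Corollary~\ref{cor: both}).
\item \textit{Optimality at every sample size.} No smaller rate works for all sources, even when $n$ may depend on the source. Hence $\sup R(n,\ell)=R^*(\ell/n)$ for all $n>\ell\ge1$ (Theorem~\ref{the: conv}). Measuring the rate by $H(U)$ costs about one more nat (Theorem~\ref{the: variants}). Thus a bounded expected message length achieves what no bounded alphabet can.
\item \textit{Three or more hypotheses.} The worst-case rate is infinite, even if only a fraction of the Chernoff exponent is to be kept (Theorem~\ref{the: three}).
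\item \textit{Interaction.} If the encoders see earlier messages, then for every source with any number $m$ of hypotheses the optimal rate has a single-letter formula, and one pass suffices (Theorem~\ref{the: single}). Its worst case is $(m-1)\log\frac1{1-\eta}$ (Theorem~\ref{the: intworst}).
\end{enumerate}

Several ingredients are known. Result (i) combines Birnbaum's decomposition of a binary experiment \cite{birnbaum} with R\'enyi's representation of order statistics \cite{renyi} and an ordered coupling of least mutual information, of the type studied by Butucea et al.\ \cite{butucea}. The source in (ii) mixes, over many scales, the nearly noiseless source that Tang and Han use to disprove concavity of their curve \cite[Example~3.7]{tanghan}. The source in (iii) adds hypotheses to a multiscale pair of the kind used in \cite{bhatt, pensia}. The achievability part of (iv) uses the main theorem of \cite{farooq}.

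Section~\ref{sec: setup} gives the definitions. Sections~\ref{sec: ach} and~\ref{sec: conv} treat two hypotheses, Section~\ref{sec: three} treats more than two, and Section~\ref{sec: int} treats interaction. Section~\ref{sec: concl} concludes. Longer proofs of lemmas are in the appendix.

\section{Problem Setup}\label{sec: setup}

A \emph{source} with $m\ge2$ hypotheses consists of a positive prior $P_Y$ on $\{0,\dots,m-1\}$ and pairwise distinct distributions $P_y=P_{X|y}$ with full support on a finite alphabet $\mathcal X$. It is \emph{binary} if $m=2$, which is the setting of \cite{tanghan}. An \emph{encoder} $K=K_{U|X}$ is a Markov kernel into a standard Borel space, and $KP_y$ is the law of $U$ given $Y=y$. For any observation $Z$, we write $Z^n$ for $n$ copies that are i.i.d.\ given $Y$. Logarithms are to base $e$.

We write $Z\succeq Z'$ if one Markov kernel maps the law of $Z$ given $Y=y$ to the law of $Z'$ given $Y=y$, for every $y$.

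\begin{problem}
Given a source, integers $n\ge\ell\ge1$ and $\eta\in(0,1)$, let
\[
R(n,\ell)\stackrel{\Delta}{=}\inf\{I_K(U;X): U^n\succeq X^\ell\},\qquad
\Rsep(\eta)\stackrel{\Delta}{=}\inf_{n\ge\ell\ge\eta n}R(n,\ell).
\]
Find the suprema of these quantities over all sources with $m$ hypotheses.
\end{problem}

For binary $Y$, let $L(Z)$ be the log-likelihood ratio of $Y=1$ against $Y=0$ based on $Z$, and put
\[
B_Z(s)\stackrel{\Delta}{=}\E\big[e^{-sL(Z)}\,\big|\,Y=1\big],\qquad s\in[0,1].
\]
Thus $B_X(s)=\sum_xP_0(x)^sP_1(x)^{1-s}$, and the Chernoff information is $C(P_0,P_1)=-\log\min_sB_X(s)$. The coefficient $B_Z(s)$ is at most $1$, is multiplicative over independent samples, and cannot decrease under processing. Therefore
\begin{equation}\label{eq: B}
U^n\succeq X^\ell,\ \ \ell\ge\eta n\quad\Longrightarrow\quad B_U(s)\le B_X(s)^\eta\quad\forall s\in[0,1].
\end{equation}
For general $m$, the Bayes error exponent of $K$ is $\mathcal C(K)=\min_{y\ne j}C(KP_y,KP_j)$. As in \cite{tanghan}, $C_X$ denotes its value without compression, and $C(R)$ its supremum subject to $I_K(U;X)\le R$. Applying \eqref{eq: B} to each pair shows that the hypothesis of \eqref{eq: B} implies $\mathcal C(K)\ge\eta C_X$.

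The harmonic number of a real $\kappa>0$ is
\begin{equation}\label{eq: H}
\Hm(\kappa)\stackrel{\Delta}{=}\sum_{j\ge1}\frac{\kappa}{j(j+\kappa)}=-\int_0^1\log(1-v^{1/\kappa})\,dv .
\end{equation}
It satisfies $\Hm(\kappa+1)=\Hm(\kappa)+\frac1{\kappa+1}$ and equals $1+\frac12+\dots+\frac1\kappa$ at integers. Throughout,
\[
\kappa\stackrel{\Delta}{=}\frac{\eta}{1-\eta},\qquad R^*(\eta)\stackrel{\Delta}{=}\log2+\Hm(\kappa).
\]

\section{An Encoder That Regenerates Raw Samples}\label{sec: ach}

In this section $m=2$. The construction does not use finiteness or full support, and it applies to any two distinct distributions on a standard Borel space.

The first step splits a sample into a \emph{level} $A$, which is independent of $Y$, and a bit $S$ whose reliability increases with the level. This is Birnbaum's decomposition \cite{birnbaum}. We prove it in the form we need, by the two-point disintegration of a centered law (see \cite{pinelis}).

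\begin{lemma}[Level and bit]\label{lem: dec}
There are distributions $Q_a(\cdot|y)$ on $\{-,+\}$ and kernels $W_{a\to a'}$ on $\{-,+\}$, measurable in $0\le a'\le a<1$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item If $A$ is uniform on $(0,1)$ and independent of $Y$, and $S\sim Q_A(\cdot|Y)$, then $X\succeq(A,S)\succeq X$.
\item $W_{a\to a'}$ maps $Q_a(\cdot|y)$ to $Q_{a'}(\cdot|y)$ for $y=0,1$.
\item $Q_0(\cdot|0)=Q_0(\cdot|1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Appendix~\ref{proof: dec}.
\end{proof}

To \emph{lower} a pair $(a,\sigma)$ to a level $a'\le a$ means to replace $a$ by $a'$ and to pass $\sigma$ through $W_{a\to a'}$. Every kernel $A\to\hat A$ with $0\le\hat A\le A$ defines a \emph{level encoder}: generate $(A,S)$ from $X$, draw $\hat A$, and output the pair $U=(\hat A,\hat S)$ obtained by lowering $(A,S)$ to $\hat A$. Then $\hat A$ is independent of $Y$, and $\hat S\sim Q_{\hat A}(\cdot|Y)$ given $(\hat A,Y)$. For every prior,
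\begin{equation}\label{eq: rate}
I(U;X)\le I(\hat A,\hat S;A,S)\le I(\hat A;A)+H(\hat S|\hat A)\le I(\hat A;A)+\log2 .
\end{equation}

The decoder compensates for the lowered levels by keeping only the best messages.

\begin{lemma}[Regeneration]\label{lem: regen}
If a level encoder satisfies $\PP(\hat A\le a)\le a^\eta$ for all $a\in[0,1]$, then $U^n\succeq X^\ell$ whenever $\ell\le\eta n$.
\end{lemma}
\begin{proof}
By the quantile coupling, the decoder can first lower each message so that its level has distribution function exactly $a^\eta$. The variables $-\log\hat A_i$ are then i.i.d.\ exponential with rate $\eta$. By Fact~\ref{fact: renyi}, their increasing rearrangement is
\[
\hat\xi_j=\sum_{i=1}^j\frac{E_i}{\eta(n-i+1)},\qquad j=1,\dots,n,
\]
where the $E_i$ are i.i.d.\ standard exponential and are functions of the levels. Define
\[
\xi_j=\sum_{i=1}^j\frac{E_i}{\ell-i+1},\qquad j=1,\dots,\ell .
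\]
Since $\eta(n-i+1)\ge\ell-\eta(i-1)\ge\ell-i+1$, we have $\xi_j\ge\hat\xi_j$. The decoder can therefore lower the message of level $e^{-\hat\xi_j}$ to the level $e^{-\xi_j}$, for each $j\le\ell$. It discards the other messages and permutes the remaining $\ell$ uniformly at random.

By Fact~\ref{fact: renyi} again, the resulting levels are i.i.d.\ uniform, and they are independent of $Y$. Given $Y=y$, all the levels and the permutation, the resulting bits are independent, and a bit at level $a$ has law $Q_a(\cdot|y)$ by Lemma~\ref{lem: dec}(ii). So the decoder has produced $(A,S)^\ell$, and Lemma~\ref{lem: dec}(i) turns it into $X^\ell$.
\end{proof}

It remains to produce a level with distribution function $a^\eta$ at low cost.

\begin{lemma}[Harmonic coupling]\label{lem: harm}
Let $E$ be standard exponential and independent of $A$, and define $\hat A\le A$ by
\[
\hat A^{-(1-\eta)}-1=\big(A^{-(1-\eta)}-1\big)\,e^{E/\kappa}.
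\]
Then $\PP(\hat A\le a)=a^\eta$ and $I(\hat A;A)=\Hm(\kappa)$.
\end{lemma}
\begin{proof}
Appendix~\ref{proof: harm}.
\end{proof}

\begin{theorem}[Achievability]\label{the: ach}
For every pair $P_0\neq P_1$ and every $\eta\in(0,1)$, there is an encoder $K$, independent of $n$ and of the prior, such that
\[
I_K(U;X)\le R^*(\eta)\qquad\text{and}\qquad U^n\succeq X^{\lfloor\eta n\rfloor}\quad\forall n\ge1 .
\]
If the source has $k$ distinct likelihood ratios, then $K$ can be taken to have at most $k$ outputs.
\end{theorem}
\begin{proof}
Take the level encoder of Lemma~\ref{lem: harm}, and apply \eqref{eq: rate} and Lemma~\ref{lem: regen}. For the last claim, note that $(\hat A,\hat S)$ and $(A,S)$ have the same likelihood ratio function, and that $\hat A$ has a density. Hence the likelihood ratio of $U$ almost surely takes one of the $k$ values of the source. Replacing $U$ by this sufficient statistic preserves both conclusions.
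\end{proof}

For $\eta=\frac12$ and $n=2$, the rate is at most $1+\log2$, and the decoder simply keeps the message with the higher level. More generally, $n$ messages of $\log2+1+\frac12+\dots+\frac1{n-1}$ nats each regenerate $n-1$ raw samples. Here one ``sample'' may be the entire data set held by a sensor.

\begin{corollary}[One encoder for both bottlenecks]\label{cor: both}
For every binary source, the encoder of Theorem~\ref{the: ach} satisfies
\[
I(U;Y)\ge\eta I(X;Y),\qquad\mathcal C(K)\ge\eta C_X .
\]
For every $n$, the error probability and the equivocation of $U^n$ are at most those of $X^{\lfloor\eta n\rfloor}$.
\end{corollary}
\begin{proof}
Let $\iota(a)=I(S;Y|A=a)\ge0$. Then $I(U;Y)=\int_0^1\iota(a)\,\eta a^{\eta-1}da\ge\eta\int_0^1\iota(a)\,da=\eta I(X;Y)$. The second claim follows from $B_U^n\le B_X^{\lfloor\eta n\rfloor}$ as $n\to\infty$. The last follows from data processing.
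\end{proof}

\section{Optimality of the Rate}\label{sec: conv}

We now construct sources on which every encoder behaves like a level encoder. For $N\ge2$, the source $\mathsf S_N$ has a uniform prior and $X=(J,Y')$. Here $J$ is uniform on $\{1,\dots,N\}$ and independent of $Y$, and $Y'$ is $Y$ flipped with probability $1/(1+e^{\lambda_J})$, where $\lambda_j=N^{4j}$. Thus $L(X)=\pm\lambda_J$.

Different values of the Chernoff parameter probe different scales of this source. For $v\in(0,1)$, let $s_N(v)=N^{1-4\lceil Nv\rceil}\le\frac12$. In
\[
B_X(s)=\frac1N\sum_{j=1}^N\frac{e^{-s\lambda_j}+e^{-(1-s)\lambda_j}}{1+e^{-\lambda_j}},
\]
every term is at most $1$. At $s=s_N(v)$, the terms with $j\ge\lceil Nv\rceil$ are at most $2e^{-N}$. Hence
\begin{equation}\label{eq: BX}
B_X(s_N(v))\le v+2e^{-N}.
\end{equation}

\begin{lemma}[Limiting level]\label{lem: limit}
Let $K_N$ be arbitrary encoders of $\mathsf S_N$, along a sequence $N\to\infty$. There are a subsequence and a pair $(A,\hat A)$, with $A$ uniform on $(0,1)$ and $0\le\hat A\le A$, such that along the subsequence:
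\begin{enumerate}[label=(\roman*)]
\item $\PP(\hat A<v)\le\liminf B_U(s_N(v))$ for every $v\in(0,1)$;
\item $\liminf I(U;X|Y=1)\ge I(\hat A;A)$ and $\liminf H(U|Y=1)\ge H(\hat A)$, where a variable that is not discrete has infinite entropy;
\item if $\PP(\hat A=0)=0$, then $I(U;Y)\to\log2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Appendix~\ref{proof: limit}.
\end{proof}

The next bound is, for absolutely continuous marginals, the two-variable case of the maximum entropy theorem of \cite{butucea}. We need it without that restriction.

\begin{lemma}[Cost of an ordered coupling]\label{lem: cost}
Let $A$ be uniform on $(0,1)$, let $0\le\hat A\le A$, and let $G(v)=\PP(\hat A<v)$. Then
\[
I(\hat A;A)\ge-1-\int_0^1\log\big(G(v)-v\big)\,dv .
\]
\end{lemma}
\begin{proof}
Appendix~\ref{proof: cost}.
\end{proof}

\begin{theorem}[The exact rate]\label{the: conv}
For every $\eta\in(0,1)$, the value of $\Rsep(\eta)$ for $\mathsf S_N$ tends to $R^*(\eta)$ as $N\to\infty$. Consequently, with suprema over all binary sources,
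\[
\sup\Rsep(\eta)=R^*(\eta),\qquad\sup R(n,\ell)=\log2+\Hm\Big(\frac\ell{n-\ell}\Big)\quad\forall\,n>\ell\ge1 .
\]
\end{theorem}
\begin{proof}
The upper bounds are Theorem~\ref{the: ach}. Since $R(n,\ell)\ge\Rsep(\ell/n)$, it suffices to show that $\liminf I_{K_N}(U;X)\ge R^*(\eta)$ whenever each $K_N$ satisfies $U^{n_N}\succeq X^{\ell_N}$ for some $\ell_N\ge\eta n_N$.

Pass to a subsequence that attains the lower limit, and apply Lemma~\ref{lem: limit}. By \eqref{eq: B}, \eqref{eq: BX} and part (i), we have $G(v)\le v^\eta$. In particular $\PP(\hat A=0)=0$, so $I(U;Y)\to\log2$. By part (ii), Lemma~\ref{lem: cost} and \eqref{eq: H},
\begin{equation}\label{eq: int}
\liminf I(U;X|Y=1)\ge-1-\int_0^1\log\big(v^\eta(1-v^{1-\eta})\big)dv=-1+\eta+\Hm(\kappa+1)=\Hm(\kappa).
\end{equation}
The source is symmetric in the two hypotheses, so the same bound holds given $Y=0$, along a further subsequence. Finally, $I(U;X)=I(U;Y)+I(U;X|Y)$ because $Y\leftrightarrow X\leftrightarrow U$ is a Markov chain.
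\end{proof}

The same lemmas apply to three variants of the problem. Let $X_\eta$ be $X$ passed through an erasure channel that erases with probability $1-\eta$.

\begin{theorem}[Variants]\label{the: variants}
With suprema over all binary sources:
\begin{enumerate}[label=(\roman*)]
\item \emph{(Entropy.)} $R^*(\eta)+\eta\le\sup\inf\{H(U):U^n\succeq X^{\lfloor\eta n\rfloor}\ \forall n\}\le R^*(\eta)+2-\eta$.
\item \emph{(One sample.)} $\sup\inf\{I(U;X):U\succeq X_\eta\}=\eta\log2+\log\frac1{1-\eta}$.
\item \emph{(Distinct encoders.)} Let $\eta=\ell/n<1$, and allow each sample its own encoder. The supremum of the least average rate $\frac1n\sum_iI(U_i;X_i)$ with $(U_1,\dots,U_n)\succeq X^\ell$ lies between $R^*(\eta)-(1-\eta)\log2$ and $R^*(\eta)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Appendix~\ref{proof: variants}.
\end{proof}

\section{What Changes with Three Hypotheses?}\label{sec: three}

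With two hypotheses, rare symbols are cheap to describe. A third hypothesis can make those symbols common, and then no universal guarantee survives.

\begin{theorem}[No universal rate]\label{the: three}
Let $m\ge3$. For all large $N$ there is a source with $m$ equally likely hypotheses and $2N$ symbols such that $\log\log(1/C_X)=\log N+O(1)$ and every encoder satisfies
\[
\mathcal C(K)\le\frac{6\big(mI_K(U;X|Y)+\log2\big)}{\log N}\,C_X .
\]
Hence, over sources with $m$ hypotheses, $\inf C(R)/C_X=0$ for every $R$, and $\sup\Rsep(\eta)=\infty$ for every $\eta\in(0,1)$.
\end{theorem}
\begin{proof}
Let $X=(J,\sigma)\in\{1,\dots,N\}\times\{\pm1\}$. Put $p_j=4^{-j}/\sum_{i\le N}4^{-i}$ and $t_j=2^{j-N-1}\le\frac12$. Then $w=p_jt_j^2$ does not depend on $j$, and $\frac344^{-N}\le w\le4^{-N}$. Define
\[
P_1(j,\sigma)=p_j\frac{1+\sigma t_j}2,\qquad P_2(j,\sigma)=p_j\frac{1-\sigma t_j}2,\qquad P_y(j,\sigma)=\frac{1+\sigma y/m}{2N}\quad(y\ne1,2).
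\]
Given $K$, let $K_j(u)=\frac12\sum_\sigma K(u|j,\sigma)$ and $\mu(u)=\sum_jp_jK_j(u)$. If $U$ is not discrete, read these as densities and read sums over $u$ as integrals. We have $KP_1=(1+\hat t)\mu$ and $KP_2=(1-\hat t)\mu$ for a function $\hat t$ with
\[
\E_\mu\hat t=0,\qquad|\hat t|\le\tfrac12,\qquad\mu|\hat t|\le\sum_jp_jt_jK_j=\sqrt w\sum_j\sqrt{p_j}\,K_j .
\]

\textit{The exponent.} We claim that
\begin{equation}\label{eq: sandwich}
\tfrac12\E_\mu\hat t^2\le C(KP_1,KP_2)\le\E_\mu\hat t^2 .
\end{equation}
The lower bound follows from $s=\frac12$ and $\sqrt{1-x^2}\le1-x^2/2$. The upper bound follows by applying Jensen's inequality to $-\log\E_\mu(1+\hat t)^s(1-\hat t)^{1-s}$ and using $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$.

For the identity encoder, \eqref{eq: sandwich} gives $Nw/2\le C(P_1,P_2)\le Nw$. All other pairs have Chernoff information bounded away from zero as $N\to\infty$. Indeed, two hypotheses outside $\{1,2\}$ are separated by the law of $\sigma$. A hypothesis in $\{1,2\}$ and one outside are separated by the law of $J$, since $\sum_j\sqrt{p_j/N}\le2/\sqrt N$. So for large $N$ we have $C_X=C(P_1,P_2)\in[Nw/2,Nw]$, which gives the estimate of $\log\log(1/C_X)$.

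\textit{The effect of compression.} Since $\sqrt{p_ip_j}=2^{-(j-i)}p_i$ for $j>i$,
\[
\Big(\sum_j\sqrt{p_j}\,K_j\Big)^2\le\max_jK_j\cdot\sum_ip_iK_i\Big(1+2\sum_{r\ge1}2^{-r}\Big)=3\mu\max_jK_j .
\]
By \eqref{eq: sandwich},
\[
\mathcal C(K)\le3w\sum_u\max_jK_j(u)\le6C_X\cdot\frac1N\sum_u\max_jK_j(u).
\]
Given $Y=0$, the symbol $X$ is uniform, so the last factor is the best probability of guessing $J$ from $U$. By Fano's inequality it is at most $(I(U;X|Y=0)+\log2)/\log N$. Finally, $I(U;X|Y=0)\le mI(U;X|Y)\le mI(U;X)$.
\end{proof}

\section{Interactive Encoders}\label{sec: int}

In the source of Theorem~\ref{the: three}, the rate is spent under a hypothesis that a few samples would already reveal. This suggests letting the encoders adapt.

In a \emph{protocol}, sensor $i$ holds $X_i$, and the $n$ sensors take turns writing on a public board. Each message depends on the board, the writer's sample and private randomness. The board determines who writes next and when to stop, and the final transcript $T$ takes finitely many values. A protocol is \emph{one-pass} if each sensor writes once, in order. Define
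\[
\Rint(\eta)\stackrel{\Delta}{=}\inf\Big\{\frac1nI(T;X^n):\ n\ge1,\ \ell\ge\eta n,\ T\succeq X^\ell\Big\}.
\]
Write $D_{yj}=\D(P_y\|P_j)$ and $I_y(K)=I_K(U;X|Y=y)$, and let
\[
R_y(\eta)\stackrel{\Delta}{=}\min\big\{I_y(K):\ \D(KP_y\|KP_j)\ge\eta D_{yj}\ \ \forall j\ne y\big\}.
\]

\begin{lemma}\label{lem: convex}
The set of vectors $\big(I_y(K),(\D(KP_y\|KP_j))_{j\ne y}\big)$ is compact and convex, and each of its points is attained with finitely many outputs. In particular, $R_y$ is convex on $[0,1]$ and continuous on $(0,1)$.
\end{lemma}
\begin{proof}
Appendix~\ref{proof: convex}.
\end{proof}

Although $T\succeq X^\ell$ concerns every decision problem, its cost under interaction depends only on relative entropies.

\begin{theorem}[Single-letter formula]\label{the: single}
For every source and every $\eta\in(0,1)$,
\[
\Rint(\eta)=\sum_yP_Y(y)R_y(\eta).
\]
The infimum is unchanged if only one-pass protocols are allowed.
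\end{theorem}
\begin{proof}
\textit{Converse.} Multiplying the message probabilities gives the usual product form $\PP(T=\tau|x^n)=\prod_ig_i(\tau,x_i)$. Put $\bar g_{ij}(\tau)=\sum_xP_j(x)g_i(\tau,x)$, so that $P_{T|j}=\prod_i\bar g_{ij}$. Fix $y$, and consider the encoders
\[
K_i(\tau|x)=\PP(T=\tau|X_i=x,Y=y)=g_i(\tau,x)\prod_{i'\ne i}\bar g_{i'y}(\tau).
\]
Then $K_iP_y=P_{T|y}$ and $K_iP_y/K_iP_j=\bar g_{iy}/\bar g_{ij}$. By data processing,
\[
\sum_i\D(K_iP_y\|K_iP_j)=\D(P_{T|y}\|P_{T|j})\ge\ell D_{yj}\ge\eta nD_{yj}.
\]
The samples are independent given $Y=y$, so $I(T;X^n|Y=y)\ge\sum_iI_y(K_i)$. By the convexity in Lemma~\ref{lem: convex}, this sum is at least $nR_y(\eta)$. Now average over $y$ and use $I(T;X^n)\ge I(T;X^n|Y)$.

\textit{The protocol.} We guess the hypothesis and then verify the guess, as in sequential design \cite{chernoff59}. Fix $\eta<\eta_2<\eta_3<1$, and an integer $M$ large enough that $\eta_1=\eta_2(1-1/M)>\eta$. Let $K_y$ attain $R_y(\eta_3)$ with finitely many outputs. Split $n=Mb$ sensors into $M$ blocks of size $b$, and set $\ell=\lceil\eta n\rceil$.

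The first sensor announces a coin. With probability $1/b$ it instructs all sensors to write their raw samples. Otherwise the first block is written raw and determines a maximum likelihood estimate $\hat y$. The later blocks use $K_{\hat y}$. Such a block \emph{passes} if
\[
\sum_{i\in\text{block}}\log\frac{K_{\hat y}P_{\hat y}(U_i)}{K_{\hat y}P_j(U_i)}\ge b\eta_2D_{\hat yj}\qquad\forall j\ne\hat y .
\]
After the first block that fails, all remaining samples are written raw.

\textit{Its rate.} Given $Y=y$, the law of large numbers shows that all blocks after the first use $K_y$ with probability tending to $1$ as $b\to\infty$. By the chain rule, $I(T;X^n|Y=y)$ is the expected sum of $I_y$ over the encoders used by the $n$ sensors. Since $I(T;X^n)\le\log m+I(T;X^n|Y)$,
\begin{equation}\label{eq: protrate}
\limsup_{b\to\infty}\frac1nI(T;X^n)\le\sum_yP_Y(y)R_y(\eta_3)+\frac{\log|\mathcal X|}M .
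\end{equation}

\textit{Its R\'enyi divergences.} For $\alpha\in\mathbb R^m$ with $\sum_j\alpha_j=1$, let $\Psi_Z(\alpha)=\log\sum_z\prod_jP_{Z|j}(z)^{\alpha_j}$. This is a convex function of $\alpha$. The laws $P_{T|j}$ have a common support because the source has full support. Keeping only the transcripts in which the coin calls for raw samples gives
\begin{equation}\label{eq: lowerPsi}
\Psi_T(\alpha)\ge n\Psi_X(\alpha)-\log b .
\end{equation}

Now let $\alpha\ge0$, so that $\Psi_X(\alpha)\le0$. Group the transcripts by the coin, by $\hat y$, and by the first failed block, if any. There are at most $mM+1$ groups. Each is a product set over the blocks, with a fixed encoder in each block, so its contribution to $e^{\Psi_T(\alpha)}$ is at most a product of block factors. A raw block has factor at most $e^{b\Psi_X(\alpha)}$, and a failed block has factor at most $1$. A passed block has factor at most
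\[
\exp\Big(-b\eta_2\sum_j\alpha_jD_{\hat yj}\Big)\le e^{b\eta_2\Psi_X(\alpha)},
\]
by the passing condition and Jensen's inequality under $P_{\hat y}$. At most one block fails, so
\begin{equation}\label{eq: upperPsi}
\Psi_T(\alpha)\le\eta_1n\Psi_X(\alpha)+\log(mM+1)\qquad(\alpha\ge0).
\end{equation}

\textit{Dominance.} We verify conditions (a)--(d) of Fact~\ref{fact: ffht} for $Z=T$ and $Z'=X^\ell$ when $b$ is large. For a hypothesis $y$ and a probability vector $\pi$ with $\pi_y=0$, put
\[
\psi_Z(t)=\Psi_Z\big((1-t)e_y+t\pi\big),\qquad d=\sum_j\pi_jD_{yj}\ge d_0=\min_{y\ne j}D_{yj}>0 .
\]
As $(y,\pi)$ varies, the range $0<t\le1-1/m$ covers condition (a), since $y$ may be chosen as a largest coordinate of $\alpha$. The range $t<0$ covers condition (b). All estimates below are uniform in $(y,\pi)$.

Choose $\delta>0$ with $(1-\delta)\eta_1>(1+\delta)\eta$. The log-likelihood ratios of $X$ are bounded, so there is $t_0\in(0,\frac12)$ such that $|\psi_X(t)+td|\le\delta|t|d$ for $|t|\le t_0$. For large $b$, \eqref{eq: upperPsi} gives $\psi_T(t_0)<-(1+\delta)\ell t_0d$. Since $\psi_T$ is convex and $\psi_T(0)=0$,
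\[
\frac{\psi_T(t)}t\le\frac{\psi_T(t_0)}{t_0}<-(1+\delta)\ell d\le\frac{\ell\psi_X(t)}t,\qquad0<|t|\le t_0 .
\]
This proves (a) and (b) for $0<|t|\le t_0$. Letting $t\to0$ with $\pi=e_j$ proves (d).

For $t_0\le t\le1-1/m$, strict H\"older and compactness show that $\psi_X(t)$ is at most a negative constant. Since $\eta_1n-\ell\to\infty$, \eqref{eq: upperPsi} proves the rest of (a).

For $t\le-t_0$, Jensen's inequality gives $\psi_X(t)\ge|t|d_0$. So for large $b$, \eqref{eq: lowerPsi} gives
\[
\psi_T(t)-\ell\psi_X(t)\ge(n-\ell)|t|d_0-\log b>0 .
\]
This proves the rest of (b). Dividing by $|t|$ and letting $t\to-\infty$ proves (c) for $\beta=e_y-\pi$, which is the general case up to scaling.

By Fact~\ref{fact: ffht}, $T^r\succeq X^{r\ell}$ for some $r$. Running the protocol $r$ times is a one-pass protocol for $rn$ sensors, and $I(T^r;X^{rn})\le rI(T;X^n)$. Letting $M\to\infty$ and then $\eta_3\downarrow\eta$ in \eqref{eq: protrate} completes the proof.
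\end{proof}

To evaluate the worst case, we need a sharp reverse data processing inequality for relative entropy. With a fixed number of outputs, no positive fraction of it can be guaranteed \cite[Proposition~5]{bhatt}.

\begin{lemma}[Retaining relative entropy]\label{lem: KL}
Let $P\ne Q$ have full support on a finite set, and let $\eta\in(0,1)$. There is an encoder $K$ with $\D(KP\|KQ)\ge\eta\D(P\|Q)$ whose rate under $X\sim P$ is at most $\log\frac1{1-\eta}$.
\end{lemma}
\begin{proof}
Appendix~\ref{proof: KL}.
\end{proof}

\begin{theorem}[The exact rate under interaction]\label{the: intworst}
For every $m\ge2$, every prior and every $\eta\in(0,1)$, the supremum of $\Rint(\eta)$ over sources with that prior is $(m-1)\log\frac1{1-\eta}$.
\end{theorem}
\begin{proof}
\textit{Upper bound.} Fix $y$. Apply Lemma~\ref{lem: KL} to $(P_y,P_j)$ for each $j\ne y$, and run the $m-1$ encoders independently given $X$. The rate of the combined encoder is at most the sum of their rates, so $R_y(\eta)\le(m-1)\log\frac1{1-\eta}$.

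\textit{Lower bound.} Let $\pi_N$ be the law of $\min(\lceil NE\rceil/N,N)$, with $E$ standard exponential. Let $\mathcal X$ consist of the vectors $x=(x_0,\dots,x_{m-1})$ that have exactly one zero coordinate and all others in the support of $\pi_N$. Define
\[
P_y(x)=c_N\,e^{-N^2x_y}\prod_{j:x_j\ne0}\pi_N(x_j).
\]
By symmetry, $c_N$ does not depend on $y$, and $1\le1/c_N\le1+me^{-N}$.

Fix $y$, condition on $Y=y$, and let $K$ attain $R_y(\eta)$. For $j\ne y$, put
\[
\xi_j=\frac1{N^2}\log\frac{P_y(X)}{P_j(X)},\qquad\hat\xi_j=\frac1{N^2}\log\frac{KP_y(U)}{KP_j(U)} .
\]
At $X=x$ we have $\xi_j=x_j-x_y\in[-N,N]$. With probability $c_N$, the coordinate $y$ of $X$ is zero, and then the others are i.i.d.\ with law $\pi_N$. Hence $\xi$ converges in law to a vector of independent standard exponentials, and $\E\xi_j\to1$.

The constraint in $R_y(\eta)$ says that $\E(\xi_j-\hat\xi_j)\le(1-\eta)\E\xi_j$, and Fact~\ref{fact: inflate} gives $\E(\hat\xi_j-\xi_j)_+\le N^{-2}$. So $\E|\xi_j-\hat\xi_j|\le1-\eta+o(1)$, and the pairs $(\xi,\hat\xi)$ are tight. In any subsequential limit, $\xi_j-\hat\xi_j\ge0$ and $\E(\xi_j-\hat\xi_j)\le1-\eta$.

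Apply Fact~\ref{fact: var} to such a limit, using the kernel under which the $\xi_j-\hat\xi_j$ are independent exponentials of mean $1-\eta$:
\[
I(\hat\xi;\xi)\ge\sum_{j\ne y}\Big(\log\frac1{1-\eta}-\frac{\E(\xi_j-\hat\xi_j)}{1-\eta}+\E\xi_j\Big)\ge(m-1)\log\frac1{1-\eta}.
\]
By data processing and Fact~\ref{fact: lsc}, $\liminf_NR_y(\eta)\ge(m-1)\log\frac1{1-\eta}$ for every $y$. Theorem~\ref{the: single} finishes the proof.
\end{proof}

\begin{remark}
For a fixed encoder, $\frac1nI(U^n;X^n)$ is at least $I(U;X|Y)$ and tends to it. So the rate of a protocol does not include the term $I(U;Y)$, which produced $\log2$ in Theorem~\ref{the: conv}. The remaining gain comes from adaptation. Indeed, \eqref{eq: int} and Theorem~\ref{the: three} bound the conditional rate $I(U;X|Y)$. For a fixed encoder, its worst case is at least $\Hm(\kappa)>\log(1+\kappa)=\log\frac1{1-\eta}$ when $m=2$, and is infinite when $m\ge3$.
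\end{remark}

\section{Conclusion}\label{sec: concl}

We measured a representation by the fraction $\eta$ of raw samples that it can regenerate exactly, which covers every prior and every loss at once. The worst-case rate per sample is
\[
\begin{array}{l|cc}
&m=2&m\ge3\\\hline
\rule{0pt}{2.8ex}\text{one encoder, applied separately}&\log2+\Hm\big(\frac\eta{1-\eta}\big)&\infty\\[3pt]
\text{interactive encoders}&\log\frac1{1-\eta}&(m-1)\log\frac1{1-\eta}
\end{array}
\]
The first entry is exact at each finite pair $(n,\ell)$ with $\eta=\ell/n$. It limits the conflict between the IB and the Chernoff bottleneck found in \cite{tanghan}: with $3.53$ nats per sample, every binary source has an encoder that keeps $90\%$ of both objectives and turns any ten messages into nine raw samples.

These are worst-case values for regeneration, and a particular source or a single objective can need much less. Three questions remain open. The rate $R^*(\eta)$ suffices for every prior, but we proved it necessary only for the uniform one. For distinct non-interactive encoders, our bounds differ by $(1-\eta)\log2$. Finally, the interactive results allow the number of sensors to grow, and we do not know the exact interactive rate at a fixed sample size.

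\appendix

\section{Facts Used in the Proofs}

\begin{fact}[R\'enyi's representation \cite{renyi}]\label{fact: renyi}
If $\xi_1<\dots<\xi_n$ are the order statistics of $n$ i.i.d.\ exponentials of rate $\eta$, and $\xi_0=0$, then the variables $\eta(n-i+1)(\xi_i-\xi_{i-1})$ are i.i.d.\ standard exponential.
\end{fact}

\begin{fact}[Variational bound]\label{fact: var}
If $Z$ has density $p$ and $q(\cdot|u)$ is a sub-probability density for each $u$, then $I(U;Z)\ge\E\log\frac{q(Z|U)}{p(Z)}$ whenever the expectation exists. This follows from the Donsker--Varadhan inequality \cite{pw}.
\end{fact}

\begin{fact}[Lower semicontinuity \cite{posner, pw}]\label{fact: lsc}
If random vectors satisfy $(Z_N,U_N)\to(Z,U)$ in law, then $\liminf I(U_N;Z_N)\ge I(U;Z)$. The case $U_N=Z_N$ gives the same statement for entropy.
\end{fact}

\begin{fact}[Encoding rarely increases evidence]\label{fact: inflate}
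Let $P,Q$ have full support, let $X\sim P$, and let $L(X)$ and $L(U)$ be the log-likelihood ratios of $P$ against $Q$ and of $KP$ against $KQ$. Since $\E[e^{-L(X)}|U]=e^{-L(U)}$, Markov's inequality gives $\PP(L(U)-L(X)\ge t)\le e^{-t}$.
\end{fact}

\begin{fact}[{Dominance in large samples \cite[Theorem~19]{farooq}}]\label{fact: ffht}
Let $Z$ and $Z'$ take finitely many values. Suppose that the laws $P_{Z|y}$ have a common support, and likewise the laws $P_{Z'|y}$. Let $e_0,\dots,e_{m-1}$ be the standard basis. For $\sum_j\alpha_j=1$, let $\Psi_Z(\alpha)=\log\sum_z\prod_jP_{Z|j}(z)^{\alpha_j}$, with sums and maxima taken over the support. Assume:
\begin{enumerate}[label=(\alph*)]
\item $\Psi_Z(\alpha)<\Psi_{Z'}(\alpha)$ whenever $\alpha\ge0$ and $\alpha$ is not a basis vector;
\item $\Psi_Z(\alpha)>\Psi_{Z'}(\alpha)$ whenever $\alpha$ has exactly one positive entry and is not a basis vector;
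\item $\max_z\sum_j\beta_j\log P_{Z|j}(z)>\max_z\sum_j\beta_j\log P_{Z'|j}(z)$ whenever $\sum_j\beta_j=0$ and $\beta$ has exactly one positive entry;
\item $\D(P_{Z|y}\|P_{Z|j})>\D(P_{Z'|y}\|P_{Z'|j})$ for all $y\ne j$.
\end{enumerate}
Then $Z^r\succeq(Z')^r$ for all sufficiently large $r$.
\end{fact}

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem: dec}}\label{proof: dec}

Let $\mu=(P_0+P_1)/2$, and define $Z=Z(X)\in[-1,1]$ by $dP_y=(1+(2y-1)Z)\,d\mu$. The law $\nu$ of $Z$ under $\mu$ has mean zero. So the measures $z\,\nu(dz)$ on $(0,1]$ and $|z|\,\nu(dz)$ on $[-1,0)$ have the same mass $\tau>0$. Taking quantiles, choose nonincreasing functions $b,c:(0,\tau)\to(0,1]$ such that $b$ and $-c$ push Lebesgue measure to these two measures. Then
\[
\nu=\nu(\{0\})\,\delta_0+\int_0^\tau\Big(\frac{\delta_{b(h)}}{b(h)}+\frac{\delta_{-c(h)}}{c(h)}\Big)dh ,
\]
and each integrand has mean zero. Change variables to $a=1-\int_0^h(1/b+1/c)$, which decreases from $1$ to $\nu(\{0\})$. Write $b_a,c_a$ for the corresponding values, and set $b_a=c_a=0$ for $a\le\nu(\{0\})$. Then $b_a$ and $c_a$ are nondecreasing in $a$, and $\nu=\int_0^1\nu_a\,da$, where $\nu_a$ is the centered probability law on $\{-c_a,b_a\}$.

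Put $z(a,+)=b_a$ and $z(a,-)=-c_a$. Let $\mu_a$ be the law on $\{-,+\}$ with $\mu_a(+)=c_a/(b_a+c_a)$, or $\mu_a(+)=\frac12$ if $b_a=0$. Define
\[
Q_a(\sigma|y)=\mu_a(\sigma)\big(1+(2y-1)z(a,\sigma)\big).
\]
These are probability distributions, and (iii) holds. Given $Y=y$, both $Z(X)$ and $z(A,S)$ have law $(1+(2y-1)z)\,\nu(dz)$. They are sufficient statistics of $X$ and of $(A,S)$, respectively, because the densities with respect to the equal mixture are functions of them. Sampling from the conditional law given the statistic proves (i).

For (ii), take the identity kernel if $b_a=0$. Otherwise $z(a',\sigma')\in[-c_a,b_a]$, so there is a unique probability vector $\pi(\cdot|\sigma')$ with $\sum_\sigma\pi(\sigma|\sigma')z(a,\sigma)=z(a',\sigma')$. The law $\sum_{\sigma'}\mu_{a'}(\sigma')\pi(\cdot|\sigma')$ gives $z(a,\cdot)$ mean zero, so it equals $\mu_a$. Therefore
\[
W_{a\to a'}(\sigma'|\sigma)=\frac{\mu_{a'}(\sigma')\pi(\sigma|\sigma')}{\mu_a(\sigma)}
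\]
is a kernel, and $\sum_\sigma W_{a\to a'}(\sigma'|\sigma)Q_a(\sigma|y)=\mu_{a'}(\sigma')(1+(2y-1)z(a',\sigma'))=Q_{a'}(\sigma'|y)$.

\subsection{Proof of Lemma~\ref{lem: harm}}\label{proof: harm}

Put $O=A^{-(1-\eta)}-1$ and $\hat O=Oe^{E/\kappa}$. Since $1/(1-\eta)=\kappa+1$, the density of $O$ is $(\kappa+1)(1+o)^{-\kappa-2}$. Given $O=o$, the density of $\hat O$ is $\kappa o^\kappa x^{-\kappa-1}$ on $x>o$. So $\hat O$ has density
\[
\kappa x^{-\kappa-1}\int_0^x\frac{(\kappa+1)o^\kappa}{(1+o)^{\kappa+2}}\,do=\kappa x^{-\kappa-1}\Big(\frac x{1+x}\Big)^{\kappa+1}=\frac\kappa{(1+x)^{\kappa+1}} .
\]
Hence $V=\hat A^\eta=(1+\hat O)^{-\kappa}$ is uniform. The information density is
\[
\log\frac{O^\kappa(1+\hat O)^{\kappa+1}}{\hat O^{\kappa+1}}=-E-\log V-\log(1-V^{1/\kappa}).
\]
By \eqref{eq: H}, its mean is $-1+1+\Hm(\kappa)$.

\subsection{Proof of Lemma~\ref{lem: limit}}\label{proof: limit}

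Let $\theta_j=N^{4j-2}$ for $1\le j\le N$. Let $\hat J$ be the largest $j$ with $L(U)\ge\theta_j$, and let $\hat J=0$ if there is none. Work given $Y=1$. Pass to a subsequence along which $(J/N,\hat J/N)$ converges in law on $[0,1]^2$, and call the limit $(A,\hat A)$. Clearly $A$ is uniform.

If $\hat J>J$, then $L(U)\ge\theta_{J+1}\ge\lambda_J+N\ge L(X)+N$. By Fact~\ref{fact: inflate}, this has probability at most $e^{-N}$. Hence $\hat A\le A$ almost surely.

(i) Let $j=\lceil Nv\rceil$ and $s=s_N(v)$, so that $s\theta_j=1/N$. By Markov's inequality,
\[
\PP(\hat J/N<v)=\PP(L(U)<\theta_j)\le e^{1/N}B_U(s).
\]
The set $(-\infty,v)$ is open, so the portmanteau theorem gives the claim.

(ii) The variable $\hat J$ is a function of $U$, and $J$ is a function of $X$. Apply data processing and Fact~\ref{fact: lsc}.

(iii) The set $\{0\}$ is closed, so $\PP(\hat J=0|Y=1)\to0$. Since $\E[e^{L(U)}|Y=0]=1$, we also have $\PP(\hat J\ge1|Y=0)\le e^{-\theta_1}\to0$. Fano's inequality now gives $H(Y|U)\to0$.

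\subsection{Proof of Lemma~\ref{lem: cost}}\label{proof: cost}

Since $\hat A\le A$, we have $\PP(\hat A<v\le A)=G(v)-v$. For $\delta>0$, let $r(v)=1/(G(v)-v+\delta)$ and
\[
q(a|u)=r(a)\exp\Big(-\int_u^ar(v)\,dv\Big)\mathbf 1\{a\ge u\}.
\]
This is a sub-probability density in $a\in(0,1)$. By Fact~\ref{fact: var} and Fubini's theorem,
\[
I(\hat A;A)\ge\int_0^1\log r(v)\,dv-\int_0^1r(v)\big(G(v)-v\big)dv\ge\int_0^1\log r(v)\,dv-1 .
\]
Let $\delta\downarrow0$ and use monotone convergence.

\subsection{Proof of Theorem~\ref{the: variants}}\label{proof: variants}

Each lower bound uses the sources $\mathsf S_N$ and Lemma~\ref{lem: limit}. As in Theorem~\ref{the: conv}, a bound given $Y=1$ also holds given $Y=0$ by symmetry.

\textit{Proof of (i).} For the upper bound, round $A$ down to the grid $a_j=\exp(-\eta^j)$, $j\in\mathbb Z$, which satisfies $a_{j+1}=a_j^\eta$. For $a\in[a_j,a_{j+1})$ we have $\PP(\hat A\le a)=a_{j+1}\le a^\eta$, so Lemma~\ref{lem: regen} applies. The cell that contains $a$ has length $a_{j+1}(1-a_j^{1-\eta})\ge a(1-a^{1-\eta})$. Hence
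\[
H(\hat A)\le-\int_0^1\log\big(a(1-a^{1-\eta})\big)da=1+\Hm(\kappa+1)=\Hm(\kappa)+2-\eta ,
\]
and $H(U)\le H(\hat A)+\log2$.

For the lower bound, letting $n\to\infty$ gives $B_U\le B_X^\eta$. So the limiting level satisfies $\PP(\hat A\le u)\le u^\eta$, and $I(U;Y)\to\log2$. Since $H(U)=I(U;Y)+H(U|Y)$, it suffices to show that $H(\hat A)\ge\eta+\Hm(\kappa)$. We may assume that $\hat A$ is discrete.

For an atom $u$, put $c=\PP(\hat A<u)\ge u$ and $c'=\PP(\hat A\le u)\le u^\eta\le c^\eta$. For $v\in(c,c']$ we get $c'\le v^\eta$ and $c/c'\ge(c')^{1/\kappa}\ge v^{1/\kappa}$. So the mass $c'-c$ of the atom is at most $v^\eta(1-v^{1/\kappa})$. The intervals $(c,c']$ are disjoint and have total length $1$. Therefore
\[
H(\hat A)\ge-\int_0^1\log\big(v^\eta(1-v^{1/\kappa})\big)dv=\eta+\Hm(\kappa).
\]

\textit{Proof of (ii).} We use Verd\'u's test channel for an exponential source \cite{verdu}. Let $F=-\log(1-A)$, $\hat F=(F-E/\kappa)_+$ and $\hat A=1-e^{-\hat F}$, with $E$ an independent standard exponential. By the memoryless property, $\hat A$ is $0$ with probability $1-\eta$ and is uniform otherwise. Moreover, $F-\hat F=\min(F,E/\kappa)$ is exponential with mean $1-\eta$ and is independent of $\hat F$. Thus $U\succeq X_\eta$ and $I(\hat A;A)=\log\frac1{1-\eta}$. By Lemma~\ref{lem: dec}(iii), the bit may be replaced by a constant when $\hat A=0$. Then $H(\hat S|\hat A)\le\eta\log2$ in \eqref{eq: rate}.

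Conversely, $U\succeq X_\eta$ implies $B_U\le1-\eta+\eta B_X$. Hence $G(v)-v\le(1-\eta)(1-v)$, and Lemma~\ref{lem: cost} gives $I(\hat A;A)\ge\log\frac1{1-\eta}$. It also implies $I(U;Y)\ge\eta I(X;Y)\to\eta\log2$.

\textit{Proof of (iii).} The upper bound is Theorem~\ref{the: ach}. For the lower bound, apply Lemma~\ref{lem: limit} to each of the $n$ encoders along a common subsequence, obtaining levels $\hat A_i$ and functions $G_i$. Since $\prod_iB_{U_i}\le B_X^\ell$, we have $\prod_iG_i(v)\le v^\ell$. The geometric mean is superadditive, so
\[
\prod_i\big(G_i(v)-v\big)^{1/n}\le\prod_iG_i(v)^{1/n}-v\le v^\eta-v .
\]
By Lemma~\ref{lem: cost} and the computation in \eqref{eq: int}, $\liminf\frac1n\sum_iI(U_i;X_i|Y)\ge\Hm(\kappa)$.

Also $G_i(v)\ge\max\{v,\PP(\hat A_i=0)\}$. Letting $v\to0$ in $\prod_iG_i(v)\le v^\ell$ shows that $\PP(\hat A_i=0)=0$ for at least $\ell$ indices. For each of them $I(U_i;Y)\to\log2$, which adds $\eta\log2$ to the average rate.

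\end{document}
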